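# Testing Local Independence in Diffusions with Arbitrarily Many Latent Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery in continuous time relies on tests that condition on entire paths. For local independence in nonlinear, partially observed diffusions, no general test has been available. We construct one. The test fits no model of the latent system, and its asymptotic level holds uniformly over systems with any number of latent processes, with cycles and feedback allowed. Given $p$ conditioning processes and drifts with $\beta>p/2$ bounded derivatives, it detects dependence in any prescribed direction at the parametric rate $n^{-1/2}$. The main structural assumption is that the tested processes and their children have additive noise and depend on the tested processes only through their current values. The proof shows that the observed likelihoods of all such systems lie close to one linear space of polynomial dimension. For bounded drifts, this also determines the minimax exponent for learning the observed law and gives a polynomial sample bound for causal discovery. With general path-dependent Lipschitz drifts, by contrast, every valid test needs exponentially many paths.

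## 1 Introduction & Related Work

Constraint-based causal discovery has a graphical part and a statistical part. The first says which features of a graph follow from a list of independences. The second must produce that list from data. For stochastic differential equations (SDEs) with latent confounding, the graphical part is much further developed.

One line of work uses *local independence*, which asks whether the history of one process helps to predict the drift of another (Schweder, 1970; Aalen, 1987; Didelez, 2008). Its Markov equivalence classes have greatest elements, and these can be learned from an independence oracle (Mogensen et al., 2018; Mogensen and Hansen, 2020). A second line uses conditional independence between past and future path segments (Manten et al., 2025a,b; Boeken and Mooij, 2026). Within it, Kempf, Kilbertus and Manten (2026) introduced W-separation and characterized its equivalence classes. They motivate their criterion by the lack of a general test of local independence for diffusions.

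Both lines must condition on a path. Conditional independence cannot be tested without assumptions (Shah and Peters, 2020), and for functional data even Gaussianity is not enough (Lundborg et al., 2022). The work closest to ours is that of Christgau et al. (2023), who test local independence for counting processes through a local covariance. Their test has root-$n$ power provided that two regressions on the conditioning history can be estimated fast enough, for example each faster than $n^{-1/4}$. Liu et al. (2025) treat Itô processes and estimate the corresponding quantities through filtering equations. In a nonlinear system with latent processes, these regressions are nonlinear filters for a model whose coefficients and dimension are unknown. Rates for fully observed diffusions, such as those of Comte and Genon-Catalot (2020), do not apply to them.

We give a test whose validity follows from assumptions on the SDE alone. To our knowledge it is the first for a nonparametric class of partially observed diffusions. None of our upper bounds depends on the number of latent processes.

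- The likelihood of $p$ observed paths can be approximated to accuracy $\varepsilon$ in a fixed linear space of dimension $\varepsilon^{-2-p/\beta-o(1)}$ (Theorem 3.2).
- For $\beta>p/2$, local independence has a uniformly valid test with root-$n$ power in each prescribed direction (Theorem 3.3). For bounded drifts, so do the independences implied by W-separation (Proposition 3.4).
- For bounded drifts, the observed law can be learned at rate $n^{-\beta/(4\beta+p)+o(1)}$, and this exponent is optimal (Theorem 3.5). This gives tests against all alternatives and a sample bound for discovery (Corollary 3.6).
- If the drifts may be arbitrary Lipschitz functionals of the past, detecting a dependence of size $\varepsilon$ can require $\exp(c'\varepsilon^{-1/3})$ paths (Theorem 3.7).

Several ingredients are classical. We use the reference measure of filtering theory (Kallianpur and Striebel, 1968), under which Lototsky et al. (1997) expanded the filter of a known model. Density weighting as a way to remove denominators appears in Powell et al. (1989). The estimation of quadratic functionals by U-statistics follows Bickel and Ritov (1988), Laurent (1996) and Robins et al. (2008). Our truncation is of sparse-grid type (Smolyak, 1963), and we control it by analytic extension, as Cohen et al. (2011) do for parametric PDEs. The new step is to apply these approximation ideas conditionally on the latent noise, in a space that does not depend on that noise.

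## 2 Dynamical Systems, Graphs and Independence

Let $X=(X^k)_{k\in V}$, $V=[d]$, be real-valued processes on $[0,1]$ that solve

$$dX^k_t=\mu^k(t,X)\,dt+\sigma^k(t,X)\,dW^k_t. \tag{1}$$

The Brownian motions $W^k$ are independent of each other and of $X_0$. The coefficients are non-anticipating, Lipschitz in the supremum norm and of linear growth. The constants in these conditions only ensure existence and uniqueness, and they do not enter our bounds.

The *dependency graph* has an edge $j\to k$ if $\mu^k$ or $\sigma^k$ depends on $X^j$. It may contain cycles. We write $\operatorname{ch}(S)$ for the children of $S\subseteq V$, $\mathcal F^S_t$ for the σ-field generated by $X^S$ up to time $t$, and $\mu^k_t=\mu^k(t,X)$. The data are $n$ independent copies of $X^{V_{obs}}$ for some $V_{obs}\subseteq V$. Neither $d$ nor the graph is known.

### 2.1 Two Notions of Independence

**Definition 2.1 (Local independence).** Fix $b\in V$ and put $\lambda^C_t=E[\mu^b_t\mid\mathcal F^C_t]$. For disjoint $A,C\subseteq V$, let

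$$\rho=\int_0^1E\big|\lambda^{A\cup C}_t-\lambda^C_t\big|\,dt .$$

We call $X^b$ *locally independent* of $X^A$ given $X^C$ if $\rho=0$, and we call $\rho$ the *strength* of the dependence. The node $b$ may or may not belong to $C$.

**Definition 2.2 (Segment independence).** Fix $s,h>0$ with $s+h\le1$ and put $\hat X^k=(X^k_t-X^k_s)_{t\in[s,s+h]}$. A *segment independence* is a statement

$$X^A_{[0,s]}\perp\!\!\!\perp \hat X^B\mid X^C_{[0,s]},\hat X^D. \tag{2}$$

The *strength* of its violation is the total variation distance from the law of $X^{A\cup B\cup C\cup D}$ to the set of laws satisfying (2).

The global Markov property of W-separation yields statements of the form (2).

### 2.2 Regular Systems

Fix an integer $\beta\ge1$, a constant $L\ge1$ and a radius $R\in\mathbb N\cup\{\infty\}$. Fix also a law $\nu$ on $\mathbb R$ whose $L^q$ norms are at most $L\sqrt q$ for $q\ge2$, such as $\delta_0$ or a standard Gaussian. A bound on derivatives of order $\beta$ means a Lipschitz bound on those of order $\beta-1$.

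**Definition 2.3 (Regularity).** Let $S\subseteq V$ with $p=|S|\ge1$. Write $Y=X^S$, $Z=X^{V\setminus S}$ and $N=S\cup\operatorname{ch}(S)$. The system is *regular at $S$* if there are weights $\pi_{kj}\ge0$ with $\sum_j\pi_{kj}\le1$ such that the following hold.

- **(R1) Growth.** For all $k\in V$ and $q\ge2$, we have $|\sigma^k|\le L$, $\|X^k_0\|_q\le L\sqrt q$ and
$$|\mu^k(t,x)|\le L\Big(1+\sum_j\pi_{kj}\sup_{s\le t}|x^j_s|\Big).$$
- **(R2) Dependence on $Y$.** For $k\in N$ we have $\sigma^k=1$, and $\mu^k=\mu^k(t,Y_t,Z)$ depends on $Y$ only through its current value. The $y$-derivatives of orders $1,\dots,\beta$ of the vector $\mu^N$ have Euclidean norm at most $L$.
- **(R3) Continuity in time.** For $k\in S$,
$$|\mu^k(t,y,z)-\mu^k(s,y,z)|\le L\Big(|t-s|^{1/2}+\sum_{j\notin S}\pi_{kj}|z^j_t-z^j_s|\Big).$$
- **(R4) Initial law.** Given $Z_0$, the vector $Y_0$ has a density $r(\cdot,Z_0)$ with respect to $\nu^{\otimes p}$. Its derivatives of orders $0,\dots,\beta$ are bounded by $L$ on $[-R,R]^p$.
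- **(R5) Boundedness, required only if $R=\infty$.** We have $|\mu^S|\le L$ and $|\mu^N(t,y,z)-\mu^N(t,0,z)|\le L$.

Outside $N$, the dynamics may be path-dependent and the noise may be state-dependent or degenerate.

**Example.** Consider $dX_t=\mu(X_t)\,dt+dW_t$ with $X_0=0$, on a graph of maximal in- and out-degree $\Delta$. Suppose that $|\mu^k(0)|$ and the derivatives of $\mu^k$ of orders $1,\dots,\beta$ are at most $L_0$. For finite $R$ and $\nu=\delta_0$, this system is regular at every $S$, with $L$ depending only on $|S|$, $\Delta$, $\beta$ and $L_0$. If $|\mu^k|\le L_0$, the same holds for $R=\infty$. Sparsity is not essential. For finite $R$, linear drifts $\mu(x)=Mx$ qualify when the rows of $M$ are bounded in $\ell^1$ and its columns in $\ell^2$.

**Notation.** Let $Q$ be the law of a $p$-dimensional Brownian motion started from $\nu^{\otimes p}$. For a system regular at $S$, the law of $Y_{[0,t]}$ has a density $\Lambda_t$ with respect to $Q$ (Appendix A.1). Put

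$$\Omega_t=\Big\{\sup_{s\le t}|Y_s|_\infty<R\Big\},\qquad U_t[\xi]=1_{\Omega_t}\Lambda_t\,E[\xi\mid\mathcal F^S_t],\qquad \gamma=2+\frac p\beta .$$

Positive constants $c,c'$ may change from line to line. They depend on $\beta,L,R,\nu$, on the number of processes in the statement under test, and on an arbitrarily small $\delta>0$ where one appears. **They never depend on $d$.**

## 3 Testing on Path Spaces

### 3.1 A Common Approximation Space

Fix $t\in(0,1]$. For $j\ge1$ let $\mathbb T_j=(4^{-j}\mathbb Z\cap[0,t])\cup\{t\}$. For $\tau<t$ in $\mathbb T_j$, let $\tau^+$ be its successor. A *level-$j$ cube* is a half-open dyadic cube in $\mathbb R^p$ of side $2^{-\lceil j/\beta\rceil}$.

**Definition 3.1 (Features).** The *features of level $j$* are the functionals

$$1_I(Y_\tau)\,\mathsf m(Y_\tau)\qquad\text{and}\qquad 1_I(Y_\tau)\,\mathsf m(Y_\tau)\,(Y^k_{\tau^+}-Y^k_\tau).$$

Here $\tau\in\mathbb T_j$, with $\tau<t$ in the second case, $I$ is a level-$j$ cube, $k\in S$, and $\mathsf m$ is a monomial of degree at most $2\beta-2$. The level of a product of features is the sum of their levels.

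For an integer $J\ge0$, let $\mathfrak a(Y)$ be the set of half-open unit lattice cubes that contain some $Y_\tau$ with $\tau\in\mathbb T_J$. Call a set of such cubes *admissible* if it has at most $J^{2/3}$ elements, all contained in $[-J^2,J^2)^p$. The space $\mathcal V_{t,J}\subset L^2(Q)$ is spanned by the functionals

$$1_{\Omega_t}\,1\{\mathfrak a(Y)=\mathfrak a\}\,\phi,$$

where $\mathfrak a$ is admissible and $\phi$ is a possibly empty product of features of total level at most $J$. We take $\mathcal V_{t,0}=\{0\}$.

This space is built from $p,\beta,R,t$ and $J$ alone.

**Theorem 3.2 (Approximation).** *Let the system be regular at $S$. Let $\xi=\xi(Y_t,Z_{[0,t]})$ have $y$-derivatives of orders $1,\dots,\beta$ bounded by $L$. Suppose that $|\xi(0,z)|\le L(1+\sum_j\pi_j\sup_s|z^j_s|)$ for some weights $\pi_j\ge0$ of sum at most one. Then, for every $\delta>0$ and uniformly in $t$,*

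$$\dim\mathcal V_{t,J}\le c\,2^{(\gamma+\delta)J},\qquad \operatorname{dist}_{L^2(Q)}\big(U_t[\xi],\mathcal V_{t,J}\big)\le c\,2^{-(1-\delta)J}.$$

*Moreover, $\|U_t[\xi]\|_{L^q(Q)}\le c_q$ for every $q<\infty$.*

In words: the latent system changes the coefficients of the likelihood, but a single dictionary of polynomial size serves for all latent systems. Appendix A.2 contains the proof.

### 3.2 A Root-$n$ Test of Local Independence

Fix $b$ and disjoint sets $A,C$ with $C\ne\emptyset$. We use the notation above with $S=C$. A *direction* is a process $G_t=g_t(X^A)\,w_t(X^C)$, where $g$ and $w$ are progressively measurable functionals bounded by one. They need not be smooth. Define the weighted local covariance

$$\begin{aligned}\theta&=\int_0^1E\big[1_{\Omega_t}\Lambda_t\operatorname{Cov}(G_t,\mu^b_t\mid\mathcal F^C_t)\big]\,dt\\&=\int_0^1E\big[1_{\Omega_t}\Lambda_t\,G_t\,(\lambda^{A\cup C}_t-\lambda^C_t)\big]\,dt .\end{aligned} \tag{3}$$

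Local independence implies $\theta=0$. Conversely, suppose that $\theta=0$ in every direction. Since $\Lambda_t>0$ almost surely under the law of the system, a monotone class argument gives $\lambda^{A\cup C}_t=\lambda^C_t$ on $\Omega_t$, almost everywhere. Every violation of local independence is therefore visible in some direction once $R$ is large enough.

The weight $\Lambda_t$ turns $\theta$ into a quadratic functional relative to the *known* measure $Q$. This is what removes the need to estimate a filter.

**The kernel.** Let $\mathcal W\subset L^2(Q)$ have a finite orthonormal basis $(e_i)$. Put

$$K[\mathcal W](y,y')=1_{\mathcal E}(y)1_{\mathcal E}(y')\sum_ie_i(y)e_i(y'),\qquad \mathcal E=\Big\{\sum_ie_i^2\le2^{4J}\dim\mathcal W\Big\}. \tag{4}$$

This is a truncated projection kernel, and it does not depend on the data. Take $J=\lfloor\frac2{4+\gamma}\log_2n\rfloor$ and $K_t=K[\mathcal V_{t,J}+w_t\mathcal V_{t,J}]$.

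**The statistic.** For two independent copies $X,X'$ of the system, let

$$\Phi(X,X')=\frac12\int_0^1K_t(Y,Y')\,(G_t-G'_t)\,d(X^b_t-X'^b_t).$$

Given copies $X_{(1)},\dots,X_{(n)}$, define

$$\hat\psi_i=\frac2{n-1}\sum_{l\ne i}\Phi(X_{(i)},X_{(l)}),\qquad T_n=\frac1{2n}\sum_i\hat\psi_i .$$

Let $\hat s_n$ be the empirical standard deviation of the $\hat\psi_i$. With $z_{1-\alpha/2}$ the standard normal quantile, let $I_n$ be the interval with endpoints

$$T_n\pm z_{1-\alpha/2}\,\frac{\max(\hat s_n,1/\log n)}{\sqrt n}.$$

The test rejects local independence when $0\notin I_n$. It uses only $X^{A\cup C\cup\{b\}}$ and requires no knowledge of $L$ or $d$.

**Theorem 3.3 (Testing local independence).** *Let $\mathcal P$ be the class of all systems, of any size $d$, that are regular at $C$ and at $A\cup C\cup\{b\}$. Let $p=|C|$.*

*(i) For every $\delta>0$ and $n\ge2$,*

$$\sup_{\mathcal P}\big(E(T_n-\theta)^2\big)^{1/2}\le c\Big(n^{-1/2}+n^{-\frac{4\beta}{6\beta+p}+\delta}\Big).$$

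*(ii) If $\beta>p/2$, then*

$$\liminf_{n\to\infty}\ \inf_{\mathcal P}\ P(\theta\in I_n)\ge1-\alpha .$$

*In particular, the test has asymptotic level $\alpha$ uniformly over the locally independent systems in $\mathcal P$. For any $M_n\to\infty$, its power tends to one uniformly over the systems in $\mathcal P$ with $|\theta|\ge M_n/\sqrt n$.*

For $C=\{b\}$, the hypothesis says that $X^A$ adds nothing to the own past of $X^b$ in predicting its drift. There $p=1$, so Lipschitz drifts already give the parametric rate.

The same construction applies to segment independence. Let $\mathcal H=\sigma(X^C_{[0,s]},\hat X^D)$. Let $G$ be a product of an $\mathcal H$-measurable function and of functions of the single segments $X^a_{[0,s]}$, $a\in A$. Let $\tilde G$ be a product of functions of the single segments $\hat X^b$, $b\in B$. All factors are bounded by one.

**Proposition 3.4 (Testing segment independence).** *Let $R=\infty$ and $S=C\cup D\ne\emptyset$. For a suitable kernel $K$ of the form (4), Theorem 3.3 holds over the systems regular at $S$, with $p=|S|$, null hypothesis (2), and*

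$$\theta=E\big[E_Q[\Lambda_1\mid\mathcal H]\operatorname{Cov}(G,\tilde G\mid\mathcal H)\big],\qquad \Phi=\tfrac12K(Y,Y')(G-G')(\tilde G-\tilde G').$$

Both results are proved in Appendix A.4.

### 3.3 Learning the Observed Law and the Graph

A discovery algorithm needs power against all alternatives at once. We obtain it by estimating the whole law.

**Theorem 3.5 (Minimax exponent).** *Let $R=\infty$ and $b\in S$. Consider all systems, of any size, that are regular at $S$.*

*(i) There is an estimator $\hat\Lambda$, which uses at most $\sqrt n+1$ equally spaced values of each path, such that*

$$\big(E\|\hat\Lambda-\Lambda_1\|^2_{L^2(Q)}\big)^{1/2}\le c\,n^{-\frac\beta{4\beta+p}+\delta}.$$

*(ii) Any estimator $\hat\Lambda\in L^2(Q)$ yields, for each $C\subseteq S$, an estimator $\hat\lambda^C$ with*

$$\int_0^1\|\hat\lambda^C_t-\lambda^C_t\|_{L^1(P)}\,dt\le(1+3L)\,\|\hat\Lambda-\Lambda_1\|_{L^2(Q)} .$$

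*Here $P$ is the law of a fresh path.*

*(iii) Every estimator of $\lambda^S$ has worst-case expected loss at least $c'n^{-\beta/(4\beta+p)}$, for the loss on the left of (ii). Hence the exponent in (i) is optimal.*

**Remark.** The lower bound uses time-dependent drifts and no latent nodes. Within this class, latent processes therefore do not change the minimax exponent. The exponent is also below $1/4$ for every $\beta$. Thus Theorem 3.3 reaches the parametric rate on a class where the filter cannot be estimated at rate $n^{-1/4}$.

**Corollary 3.6 (Sample complexity of discovery).** *Let $R=\infty$ and $\varepsilon,\alpha\in(0,1/2)$. Suppose that the system is regular at every nonempty set of at most $p$ observed nodes. If*

$$n\ge c\,\varepsilon^{-4-p/\beta-\delta}\log\frac{|V_{obs}|}\alpha,$$

*then there is a procedure with the following guarantee. With probability at least $1-\alpha$, among all local and segment independences that involve at most $p$ observed processes, it accepts every true one and rejects every one violated with strength at least $\varepsilon$.*

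In words: if all nonzero strengths are at least $\varepsilon$, any constraint-based algorithm restricted to these statements returns its oracle output. Take $p=|V_{obs}|$, and suppose that the independences are exactly the separations of the latent projection. One then recovers the greatest Markov equivalent graph, in the sense of Mogensen and Hansen (2020) for local independence, or of Kempf et al. (2026) for segment independence.

### 3.4 Path-Dependent Drifts

Condition (R2) lets the past of $Y$ act only through the states of noisy processes. The model of Kempf et al. (2026) also allows drifts that read this past directly. In that larger class no polynomial rate is possible, even against a single known alternative.

**Theorem 3.7 (Exponential lower bound).** *For every $m\ge1$ there are a family of systems with graph $1\leftarrow3\to2$ and one system $P_*$ with an additional latent node, with the following properties. The observed nodes $1,2,3$ have unit noise and start at zero. All drifts are bounded and Lipschitz in the supremum norm, with absolute constants.*

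*(i) In every member of the family, $X^2$ is locally independent of $X^1$ given $X^{\{2,3\}}$. Also, (2) holds for $A=\{1\}$, $B=\{2\}$, $C=\{3\}$, $D=\emptyset$, $s=2/3$ and $h=1/3$.*

*(ii) Under $P_*$ both statements fail. We have $\rho\ge c'm^{-3}$, and $\theta\ge c'm^{-3}$ in (3) for $G_t=\sin X^1_t$ and $R=\infty$.*

*(iii) Every test that uses $n$ paths and has level $\alpha$ on the family has power at most $\alpha+n^22^{-m}$ at $P_*$.*

This applies to every test, including tests built on signature kernels. The construction, given in Appendix A.6, hides a confounder in the conditioning variable, following an idea of Shah and Peters (2020).

## 4 Conclusion

Local independence can be tested in nonlinear diffusions without modelling the latent processes or bounding their number. Under the smoothness condition $\beta>p/2$, the test has parametric power in each prescribed direction. For bounded drifts, segment independence admits the same guarantees, and both notions support causal discovery from polynomially many paths. For general path-dependent drifts, testing either notion can require exponentially many paths.

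The results have limits. We require additive noise on the tested processes and their children, and independent replicates of the system. The constants are large, and we have not attempted an efficient implementation. The exponent in Theorem 3.5 is optimal for estimation, but we do not claim optimality in Corollary 3.6, or in Theorem 3.3(i) when $\beta\le p/2$.

## A Proofs

We write $x\lesssim y$ if, for every $\delta>0$, there is a constant $c$ such that $x\le c\,2^{\delta J}y$ for all $J$.

We use the Burkholder–Davis–Gundy inequality with its sharp order of growth (Davis, 1976). Combined with Minkowski's inequality, it gives, for $q\ge2$ and a Brownian motion $B$ of any dimension,

$$\Big\|\sup_{t\le1}\Big|\int_0^tf_s\cdot dB_s\Big|\Big\|_q\le c\sqrt q\,\Big(\int_0^1\|f_s\|_q^2\,ds\Big)^{1/2}, \tag{5}$$

with an absolute constant.

### A.1 The Reference Measure

Let the system be regular at $S$. Take $Y_0\sim\nu^{\otimes p}$, a vector $Z_0$ with its original law, and a $d$-dimensional Brownian motion $B$, all independent. Set $Y=Y_0+B^S$. Let $Z$ solve the equations (1) for $k\notin S$, driven by the $B^k$, with $X^S$ replaced by the zero path.

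We also denote the underlying measure by $Q$. Norms in A.1–A.3 refer to it. The process $Z$ is measurable with respect to $\mathcal Z=\sigma(Z_0,B^{V\setminus S})$, and $Y$ is independent of $\mathcal Z$.

Apply (R1), (5) and Gronwall's lemma to $t\mapsto\max_k\|\sup_{s\le t}|Z^k_s|\|_q$. This gives the first bound below, and the equation for $Z^k$ then gives the second:

$$\Big\|\sup_t|Z^k_t|\Big\|_q\le c\sqrt q,\qquad \|Z^k_t-Z^k_s\|_q\le c\sqrt{q\,|t-s|}. \tag{6}$$

Define the $\mathcal Z$-measurable random fields

$$u(t,y)=\mu^S(t,y,Z),\qquad v(t,y)=\mu^{N\setminus S}(t,y,Z)-\mu^{N\setminus S}(t,0,Z),\qquad \eta=(u,v).$$

Put $\Theta=1+\sup_t|\eta(t,0)|$. Since $v(t,0)=0$, (R1) and (6) give $\|\Theta\|_q\le c\sqrt q$. By (R2), $|\eta(t,y)|\le\Theta+c|y|$. Let

$$D_t=r(Y_0,Z_0)\exp\Big(\int_0^t\eta(s,Y_s)\cdot dB^N_s-\frac12\int_0^t|\eta(s,Y_s)|^2\,ds\Big).$$

The integrand is uniformly sub-Gaussian, so Novikov's condition holds on all sufficiently short intervals. Hence $D$ is a martingale of mean one.

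No equation outside $N$ involves $X^S$. By Girsanov's theorem, $(Y,Z)$ therefore solves (1) under $D_1\cdot Q$, with the correct initial law. By uniqueness in law, it has the law of the original system. Bayes' formula now gives, for $\xi$ determined by the paths up to time $t$,

$$\Lambda_t=E_Q[D_t\mid\mathcal F^S_t],\qquad U_t[\xi]=E_Q[1_{\Omega_t}D_t\,\xi\mid\mathcal F^S_t]. \tag{7}$$

### A.2 Proof of Theorem 3.2

We suppress the argument $Z$ of $r$ and $\xi$.

**Step 1: approximating the exponent.** Write $D_t=r(Y_0)\,\kappa\,e^H$, where

$$\kappa=\exp\Big(-\frac12\int_0^t|\eta(s,0)|^2ds\Big),\qquad H=\int_0^t\eta(s,Y_s)\cdot dB^N_s-\frac12\int_0^t\big(|\eta(s,Y_s)|^2-|\eta(s,0)|^2\big)ds .$$

The factor $\kappa$ is $\mathcal Z$-measurable and at most one.

Let $\mathsf T_j$ replace a function of $y$, on each level-$j$ cube, by its Taylor polynomial of degree $\beta-1$ at the centre of the cube. Set $\mathsf T_0=0$. For $j\ge1$ we have $|\mathsf T_jf-f|\le c2^{-j}$ for $f=\eta$ and $f=\xi$, and for $f=r$ on $(-R,R)^p$.

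Let $\underline s$ be the last point of $\mathbb T_j$ not exceeding $s$, and define

$$\begin{aligned}H^j={}&\int_0^t(\mathsf T_ju)(\underline s,Y_{\underline s})\cdot dY_s+\int_0^t(\mathsf T_jv)(s,Y_{\underline s})\cdot dB^{N\setminus S}_s\\&-\frac12\int_0^t\big(|(\mathsf T_j\eta)(s,Y_{\underline s})|^2-|\eta(s,0)|^2\big)\,ds .\end{aligned}$$

On each interval $[\tau,\tau^+]$, the factors $1_I(Y_\tau)\mathsf m(Y_\tau)$ can be taken out of all three integrals. What remains of the last two integrals is $\mathcal Z$-measurable. What remains of the first is an increment of $Y$ with a $\mathcal Z$-measurable coefficient. Thus $H^j$ is a linear combination of the constant $1$ and of level-$j$ features, with $\mathcal Z$-measurable coefficients. On each path only finitely many terms are nonzero. The same holds for $(\mathsf T_jr)(Y_0)$ and $(\mathsf T_j\xi)(Y_t)$.

**Step 2: exponential moments.** Since $s-\underline s\le4^{-j}$, conditions (R2), (R3) and (6) give

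$$\big\|(\mathsf T_ju)(\underline s,Y_{\underline s})-u(s,Y_s)\big\|_q+\big\|(\mathsf T_j\eta)(s,Y_{\underline s})-\eta(s,Y_s)\big\|_q\le c\sqrt q\,2^{-j}.$$

Apply (5) to the stochastic integrals. For the time integral, use the Cauchy–Schwarz inequality and $\|\eta(s,Y_s)\|_{2q}\le c\sqrt q$. We obtain $\|H^j-H\|_q\le cq2^{-j}$ for all $q\ge2$.

Put $\Delta_1=H^1$ and $\Delta_j=H^j-H^{j-1}$ for $j\ge2$. Then $H=\sum_j\Delta_j$ almost surely. Expanding the exponential gives

$$E_Q\exp(c'2^j|\Delta_j|)\le c\qquad(j\ge2). \tag{8}$$

We also claim that, for every fixed $j$ and every $a>0$,

$$E_Q\big[1_{\Omega_t}e^{a|H^j|}\big]\le c_{j,a}. \tag{9}$$

If $R=\infty$, all three integrands in $H^j$ are bounded by (R5), and (9) follows. Suppose $R<\infty$. On $\Omega_t$, the first integral is a sum of at most $4^j$ terms, each bounded by $c\Theta$. The second agrees with the integral stopped when $Y$ leaves $(-R,R)^p$, whose integrand is bounded because $v(s,0)=0$. The third is bounded by $c\Theta$. Since $\Theta$ is sub-Gaussian, (9) follows again.

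Fix $\varrho\in(1,2)$ and let $\Sigma=\sum_j\varrho^j|\Delta_j|$. By convexity,

$$e^{a\Sigma}\le\sum_{j\ge1}\frac1{j(j+1)}\exp\big(a\,j(j+1)\varrho^j|\Delta_j|\big).$$

For all $j$ beyond a constant depending on $a$ and $\varrho$, we have $aj(j+1)\varrho^j\le c'2^j$, so (8) applies. For the remaining $j$ we use (9) and the Cauchy–Schwarz inequality. Hence

$$E_Q\big[1_{\Omega_t}e^{a\Sigma}\big]\le c_{a,\varrho}\qquad\text{for every }a>0. \tag{10}$$

Since $|H|\le\Sigma$, this gives

$$\|1_{\Omega_t}D_t\|_q\le c_q\qquad\text{for every }q<\infty. \tag{11}$$

All moments of $\xi(Y_t)$ are bounded by (6). The moment claim of the theorem now follows from (7).

**Step 3: analytic extension.** For complex $\zeta$ with $|\zeta|\le\varrho$, put

$$F(\zeta)=\kappa\Big(\sum_{j\ge1}\zeta^j(\mathsf T_jr-\mathsf T_{j-1}r)(Y_0)\Big)\Big(\sum_{j\ge1}\zeta^j(\mathsf T_j\xi-\mathsf T_{j-1}\xi)(Y_t)\Big)\exp\Big(\sum_{j\ge1}\zeta^j\Delta_j\Big).$$

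Almost surely on $\Omega_t$, these series converge uniformly on the closed disc. There we have $F(1)=D_t\,\xi(Y_t)$ and

$$\sup_{|\zeta|\le\varrho}|F(\zeta)|\le\Xi:=c_\varrho\big(1+|Y_t|+|\xi(0)|\big)e^\Sigma .$$

By (10), $\|1_{\Omega_t}\Xi\|_4\le c_\varrho$. Write $F(\zeta)=\sum_lF_l\zeta^l$. Cauchy's estimate gives $|F_l|\le\Xi\varrho^{-l}$, so

$$\Big\|1_{\Omega_t}\Big(F(1)-\sum_{l\le J}F_l\Big)\Big\|_2\le c_\varrho\,\varrho^{-J}. \tag{12}$$

In each of the three series, the coefficient of $\zeta^j$ is a linear combination of $1$ and of features of level at most $j$. Therefore $F_l$ is a linear combination of products of features of total level at most $l$, with $\mathcal Z$-measurable coefficients.

**Step 4: averaging over the latent system.** Let $\mathcal A$ be the event that $\mathfrak a(Y)$ is admissible. Consider the successive times at which $Y$ has moved by one in the norm $|\cdot|_\infty$. Between two such times it meets at most $3^p$ unit cubes. The waiting times are independent, and their Laplace transform at $a>0$ is at most $2p\,e^{-\sqrt{2a}}$. By Markov's inequality with $a=k^2/2$, the probability of completing $k$ moves by time one is at most $(2p)^ke^{-k^2/2}$. Since $\sup_s|Y_s|$ is sub-Gaussian as well,

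$$Q(\mathcal A^c)\le c\,e^{-c'J^{4/3}}.$$

Put $\tilde F=1_{\Omega_t\cap\mathcal A}\sum_{l\le J}F_l$. By (12) and Hölder's inequality,

$$\|1_{\Omega_t}D_t\xi(Y_t)-\tilde F\|_2\le c_\varrho\,\varrho^{-J}.$$

The variable $\tilde F$ is a finite linear combination of elements of $\mathcal V_{t,J}$ with $\mathcal Z$-measurable coefficients. Let $f\in L^2(Q)$ be $\mathcal F^S_t$-measurable and orthogonal to $\mathcal V_{t,J}$. Since $Y$ is independent of $\mathcal Z$, we have $E_Q[f\tilde F\mid\mathcal Z]=0$. By (7),

$$|\langle f,U_t[\xi]\rangle|\le c_\varrho\,\varrho^{-J}\|f\|_2 .$$

Taking $\varrho$ close to $2$ proves the distance bound.

**Step 5: the dimension.** Fix an admissible $\mathfrak a$ and $j\le J$. Since $\mathbb T_j\subseteq\mathbb T_J$, the number $d_j$ of level-$j$ features that do not vanish on $\{\mathfrak a(Y)=\mathfrak a\}$ satisfies

$$d_j\le c\,|\mathfrak a|\,4^j2^{jp/\beta}\le cJ^{2/3}2^{\gamma j}.$$

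For $0<x<2^{-\gamma}$, the number of products of these features of total level at most $J$ is at most

$$x^{-J}\prod_{j\le J}(1-x^j)^{-d_j}\le x^{-J}\exp\Big(2\sum_{j\le J}d_jx^j\Big)\le x^{-J}e^{c_xJ^{2/3}}.$$

There are at most $(1+(2J^2)^p)^{J^{2/3}}=2^{o(J)}$ admissible sets. Taking $x$ close to $2^{-\gamma}$ gives $\dim\mathcal V_{t,J}\lesssim2^{\gamma J}$. ∎

### A.3 Properties of the Kernel

**Lemma A.1.** *Let $\dim\mathcal W\lesssim2^{\gamma J}$, let $K=K[\mathcal W]$, and let $\mathcal K$ be its integral operator on $L^2(Q)$. Let $f,f'$ and $\Gamma\ge0$ have $L^q$ norms at most $c_q$ for every $q$. Suppose that $f$ and $f'$ lie within distance $\lesssim2^{-J}$ of $\mathcal W$. Then*

$$\begin{aligned}&\text{(i)}&&|\langle f,f'-\mathcal Kf'\rangle|\lesssim4^{-J},\\&\text{(ii)}&&E_Q\big[\Gamma\,(f-\mathcal Kf)^2\big]\lesssim4^{-J},\\&\text{(iii)}&&E_{Q\otimes Q}\big[\Gamma(Y)\Gamma(Y')K(Y,Y')^2\big]\lesssim2^{\gamma J}.\end{aligned}$$

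*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal W$. Then $\mathcal K=1_{\mathcal E}\Pi1_{\mathcal E}$, so $0\le\mathrm{Id}-\mathcal K\le\mathrm{Id}$. Markov's inequality gives $Q(\mathcal E^c)\le2^{-4J}$, and hence $\|1_{\mathcal E^c}f\|_2^2\le\|f\|_4^2\,4^{-J}$. Therefore

$$\|f-\mathcal Kf\|_2^2\le\langle f,f-\mathcal Kf\rangle=\|1_{\mathcal E^c}f\|_2^2+\|(\mathrm{Id}-\Pi)1_{\mathcal E}f\|_2^2\lesssim4^{-J}. \tag{13}$$

The Cauchy–Schwarz inequality for the form of $\mathrm{Id}-\mathcal K$ gives (i).

For (ii), split according to whether $\Gamma\le2^{\delta J}$. On that event use (13). Its complement has probability at most $c_q2^{-q\delta J}$ for every $q$. Also $|\mathcal Kf|\le(2^{4J}\dim\mathcal W)^{1/2}\|f\|_2$, which grows at most exponentially in $J$. By Hölder's inequality with $q$ large, the complement contributes at most $c4^{-J}$.

For (iii), use $2\Gamma(y)\Gamma(y')\le\Gamma(y)^2+\Gamma(y')^2$ and $\int K(y,y')^2Q(dy')\le K(y,y)$. The left side is then at most $E_Q[\Gamma^2K(Y,Y)]$. We have $E_QK(Y,Y)\le\dim\mathcal W$ and $K(y,y)\le2^{4J}\dim\mathcal W$, so the same split gives the claim. ∎

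### A.4 Proofs on the Root-$n$ Tests

**Proof of Theorem 3.3.** We first check that $\Phi$ is well defined. The projection kernel of $\mathcal W_t=\mathcal V_{t,J}+w_t\mathcal V_{t,J}$ can be written using its spanning functionals and the pseudoinverse of their Gram matrix. These are progressively measurable and Borel in $t$, respectively. Thus $K_t$ is progressively measurable and bounded. Regularity at $A\cup C\cup\{b\}$ gives $\sigma^b=1$ and makes the law of these coordinates absolutely continuous with respect to a fixed Wiener measure. One version of the Itô integral therefore serves for all systems in $\mathcal P$.

By Theorem 3.2, the four functions

$$U_t[1],\qquad U_t[\mu^b_t],\qquad U_t[G_t]=w_tU_t[g_t],\qquad U_t[G_t\mu^b_t]=w_tU_t[g_t\mu^b_t]$$

satisfy the hypotheses of Lemma A.1 for $\mathcal W_t$, uniformly in $t$. By (6), (7) and (11), the weight $\Gamma_t=U_t[1+(\mu^b_t)^2]$ has bounded moments of all orders. The kernel $K_t$ vanishes outside $\Omega_t\times\Omega_t$, so

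$$E[K_t(y,Y)\xi]=(\mathcal K_tU_t[\xi])(y).$$

We now omit time indices inside integrals.

*Bias.* The Brownian part of $\Phi$ has mean zero. Hence, with inner products in $L^2(Q)$,

$$E\Phi=\int_0^1\Big(\langle U[G\mu^b],\mathcal KU[1]\rangle-\langle U[G],\mathcal KU[\mu^b]\rangle\Big)dt .$$

Replacing $\mathcal K$ by the identity gives exactly $\theta$. By Lemma A.1(i),

$$|E\Phi-\theta|\lesssim4^{-J}. \tag{14}$$

*Second moment.* The Itô isometry, the Cauchy–Schwarz inequality and Lemma A.1(iii) give

$$E\Phi^2\le c\int_0^1E_{Q\otimes Q}\big[\Gamma(Y)\Gamma(Y')K(Y,Y')^2\big]dt\lesssim2^{\gamma J}. \tag{15}$$

*Linear term.* Let $\Phi_1(X)=E[\Phi(X,X')\mid X]$. By independence and the stochastic Fubini theorem,

$$2\Phi_1=\int_0^1\big(G\,\mathcal KU[1]-\mathcal KU[G]\big)dX^b-\int_0^1\big(G\,\mathcal KU[\mu^b]-\mathcal KU[G\mu^b]\big)dt .$$

Let $\psi$ be this expression with $\mathcal K$ replaced by the identity. Then

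$$\psi=\int_0^11_{\Omega_t}\Lambda_t\Big\{\big(G_t-E[G_t\mid\mathcal F^C_t]\big)\big(dX^b_t-\lambda^C_t\,dt\big)+\operatorname{Cov}(G_t,\mu^b_t\mid\mathcal F^C_t)\,dt\Big\}.$$

We have $E\psi=2\theta$. By (5), (6) and (11), $E\psi^4\le c$.

If $f_t$ is $\mathcal F^C_t$-measurable and vanishes outside $\Omega_t$, then $E[f_t^2(1+(\mu^b_t)^2)]=E_Q[\Gamma_tf_t^2]$. Lemma A.1(ii) therefore gives

$$E(2\Phi_1-\psi)^2\lesssim4^{-J}. \tag{16}$$

*Proof of (i).* The statistic $T_n$ is the U-statistic with symmetric kernel $\Phi$. The degenerate part of its Hoeffding decomposition has variance at most $2E\Phi^2/(n(n-1))$. By (14)–(16),

$$T_n-\theta=\frac1n\sum_i\big(\psi(X_{(i)})-2\theta\big)+\mathcal R_n,\qquad (E\mathcal R_n^2)^{1/2}\lesssim4^{-J}+\frac{2^{-J}}{\sqrt n}+\frac{2^{\gamma J/2}}n. \tag{17}$$

For our choice of $J$, the first and last terms are of order $n^{-4/(4+\gamma)}=n^{-4\beta/(6\beta+p)}$. This proves (i).

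*Proof of (ii).* If $\beta>p/2$, then $\gamma<4$. By (17), there is $a>0$ such that $\sqrt n\,\mathcal R_n=O_P(n^{-a})$ uniformly over $\mathcal P$. Conditioning on $X_{(i)}$ and using (15) and (16) gives

$$E\big(\hat\psi_i-\psi(X_{(i)})\big)^2\lesssim2^{\gamma J}/n+4^{-J},$$

which also decays like a power of $n$.

Let $\varsigma^2=\operatorname{Var}\psi$. The empirical standard deviation is 1-Lipschitz for the empirical $L^2$ norm. The empirical variance of the $\psi(X_{(i)})$ is $\varsigma^2+O_P(n^{-1/2})$. After decreasing $a$, we get $\hat s_n-\varsigma=O_P(n^{-a})$ uniformly.

Put $\varsigma_n=\max(\varsigma,1/\log n)$. Uniformly in probability,

$$\frac{\max(\hat s_n,1/\log n)}{\varsigma_n}\to1,\qquad \frac{\sqrt n\,\mathcal R_n}{\varsigma_n}\to0 .$$

It remains to consider $n^{-1/2}\sum_i(\psi(X_{(i)})-2\theta)/\varsigma_n$. If $\varsigma\ge(\log n)^{-2}$, the Berry–Esseen theorem puts its distribution function within $c(\log n)^6/\sqrt n$ of that of a centred Gaussian with variance at most one. Otherwise its variance is at most $(\log n)^{-2}$. In both cases the coverage bound follows.

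Finally, $T_n-\theta$ and the length of $I_n$ are $O_P(n^{-1/2})$ uniformly. This gives the power statement. ∎

**Proof of Proposition 3.4.** Each $\xi\in\{1,G,\tilde G,G\tilde G\}$ is the product of a known function $w_\xi$ of $Y$ and a function of $Z$, both bounded by one. Let $\mathcal W$ be the image of $\sum_\xi w_\xi\mathcal V_{1,J}$ under $E_Q[\,\cdot\mid\mathcal H]$, and let $K=K[\mathcal W]$.

Conditional expectation is a contraction on every $L^q(Q)$. By Theorem 3.2, the functions $\bar U[\xi]=E_Q[U_1[\xi]\mid\mathcal H]$ therefore satisfy the hypotheses of Lemma A.1. We have

$$E\Phi=\langle\bar U[G\tilde G],\mathcal K\bar U[1]\rangle-\langle\bar U[G],\mathcal K\bar U[\tilde G]\rangle,$$

$$2\Phi_1=G\tilde G\,\mathcal K\bar U[1]-G\,\mathcal K\bar U[\tilde G]-\tilde G\,\mathcal K\bar U[G]+\mathcal K\bar U[G\tilde G].$$

Replacing $\mathcal K$ by the identity turns the first expression into $\theta$. It turns the second into a variable $\psi$ with mean $2\theta$ and bounded fourth moment. Lemma A.1 with $\Gamma=\bar U[1]$ gives (14)–(16). The remainder of the preceding proof uses only these facts. ∎

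### A.5 Proofs on Learning the Law and the Graph

**Proof of Theorem 3.5.**

(i) Take $J=\lfloor\frac1{2+\gamma}\log_2n\rfloor$, $K=K[\mathcal V_{1,J}]$ and

$$\hat\Lambda=\frac1n\sum_iK(Y_{(i)},\cdot).$$

Its mean is $\mathcal K\Lambda_1$. Lemma A.1(ii) and (iii), with $\Gamma=1+\Lambda_1$, give

$$E\|\hat\Lambda-\Lambda_1\|^2_{L^2(Q)}\lesssim4^{-J}+2^{\gamma J}/n .$$

This is the stated rate, since $1/(2+\gamma)=\beta/(4\beta+p)$. The kernel uses only the values on $\mathbb T_J$, and $4^J\le\sqrt n$.

(ii) For bounded $\mathcal F^S$-predictable $f$,

$$E_Q\Big[\Lambda_1\int_0^1f_t\,dY^b_t\Big]=E\int_0^1f_t\,\mu^b_t\,dt=E_Q\int_0^1f_t\,\Lambda_t\lambda^S_t\,dt .$$

By the Itô isometry, $M_t=\Lambda_t\lambda^S_t$ is the integrand of $dY^b$ in the martingale representation of $\Lambda_1$ under $Q$. Let $\hat M$ be the corresponding integrand for $\hat\Lambda$. Define

$$\Lambda^C_t=E_Q[\Lambda_1\mid\mathcal F^C_t],\qquad M^C_t=E_Q[M_t\mid\mathcal F^C_t]=\Lambda^C_t\lambda^C_t,$$

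and define $\hat\Lambda^C_t$ and $\hat M^C_t$ in the same way. Put $\mathsf e=\|\hat\Lambda-\Lambda_1\|_{L^2(Q)}$. The Itô isometry and Jensen's inequality give

$$\int_0^1E_Q|\hat M^C_t-M^C_t|\,dt\le\mathsf e,\qquad E_Q|\hat\Lambda^C_t-\Lambda^C_t|\le\mathsf e. \tag{18}$$

Where $\hat\Lambda^C_t>0$, let $\hat\lambda^C_t$ be $\hat M^C_t/\hat\Lambda^C_t$ clipped to $[-L,L]$. Elsewhere let it be zero. Omitting indices, $|\lambda|\le L$ implies

$$\Lambda|\hat\lambda-\lambda|\le|\hat M-M|+3L|\hat\Lambda-\Lambda| .$$

Indeed, if $\hat\Lambda>0$, then $\hat\Lambda|\hat\lambda-\lambda|\le|\hat M-\lambda\hat\Lambda|\le|\hat M-M|+L|\hat\Lambda-\Lambda|$. Replacing the factor $\hat\Lambda$ on the left by $\Lambda$ costs at most $2L|\hat\Lambda-\Lambda|$. If $\hat\Lambda\le0$, then $\Lambda\le|\hat\Lambda-\Lambda|$. Integrating and using (18) proves (ii).

(iii) Take $V=S$ and $X_0\sim\nu^{\otimes p}$, and let all drifts except $\mu^b$ vanish. For small $\varepsilon$, place $m\asymp\varepsilon^{-\gamma}$ disjoint boxes in $[\frac12,1]\times[0,1]^p$, each with time length $\varepsilon^2$ and spatial side $\varepsilon^{1/\beta}$. In each box put a rescaled copy of a fixed smooth nonnegative bump, of height $c'\varepsilon\le\varepsilon$.

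For $\omega\in\{0,1\}^m$, let $\mu^b_\omega$ be the sum of the bumps selected by $\omega$. For small $c'$ these systems are regular at $S$, and $\lambda^S=\mu^b_\omega$. Girsanov's theorem gives $\operatorname{KL}(P_\omega\|Q)\le\varepsilon^2/2$.

By the Varshamov–Gilbert lemma, there are at least $2^{m/8}$ vectors $\omega$ at pairwise Hamming distance at least $m/8$ (Tsybakov, 2009, Chapter 2). Under $Q$, the density of $Y_t$ is bounded below on $[0,1]^p$ for $t\in[\frac12,1]$. The corresponding drifts are therefore at least $c'\varepsilon$ apart in $L^1(dt\otimes Q)$.

Let $\varepsilon$ be a sufficiently small multiple of $n^{-1/(2+\gamma)}$, so that $n\varepsilon^2/2+\log2\le(m/16)\log2$. By Fano's inequality, every rule for recovering $\omega$ from $n$ paths errs with probability at least $1/2$ for some $\omega$. Every estimator thus has worst-case expected loss at least $c'\varepsilon$ in $L^1(dt\otimes Q)$.

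Clipping an estimator to $[0,\varepsilon]$ cannot increase its loss. After clipping, its losses under $Q$ and $P_\omega$ differ by at most $c\varepsilon^2$, by Pinsker's inequality. This proves the lower bound for $\lambda^S$, and (ii) transfers it to $\Lambda_1$. ∎

**Proof of Corollary 3.6.** For a given statement, let $S$ be the set of nodes it involves. We use the notation of the preceding proof. For local independence,

$$\rho=\int_0^1E_Q\big|M^{A\cup C}_t-\Lambda^{A\cup C}_t\lambda^C_t\big|\,dt .$$

Substituting the three estimators changes this by at most $(2+4L)\mathsf e$, by (18) and Theorem 3.5(ii).

For segment independence, estimate the strength by the total variation distance from the signed measure $\hat\Lambda\cdot Q$ to the laws satisfying (2). The error is at most $\mathsf e$.

By Theorem 3.5(i) and Markov's inequality, a batch of $c\varepsilon^{-4-p/\beta-\delta}$ paths estimates the strength with error below $\varepsilon/2$, with probability at least $3/4$. Take the median over $c\log(|V_{obs}|/\alpha)$ independent batches, and reject when it is at least $\varepsilon/2$. There are at most $c|V_{obs}|^p$ statements. Hoeffding's inequality and a union bound complete the proof. ∎

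### A.6 Proof of Theorem 3.7

Let $X^3$ be a Brownian motion, and let $\xi_1,\dots,\xi_m$ be its increments over $m$ equal subintervals of $[0,\frac13]$. Put

$$\kappa=\tfrac14m^{-3/2},\qquad \varphi=\min(\kappa,|\xi_1|,\dots,|\xi_m|).$$

A union bound gives $P(\varphi<\kappa)\le2m\kappa\sqrt{3m/(2\pi)}<\frac12$. Fix smooth functions $\chi_1,\chi_2\ge0$ of integral one, supported in $(\frac13,\frac23)$ and $(\frac23,1)$ respectively.

For each map $\omega:\{\pm1\}^m\to\{\pm1\}$, define a system $P_\omega$ by

$$\mu^k_t=\chi_k(t)\,\omega(\operatorname{sign}\xi)\,\varphi,\qquad k=1,2 .$$

The function $\omega(\operatorname{sign}\xi)\varphi$ is 1-Lipschitz in $|\xi|_\infty$. Within an orthant this is clear. If $\xi_i$ and $\xi_i'$ have opposite signs, then $\varphi(\xi)+\varphi(\xi')\le|\xi_i-\xi'_i|$. The function is therefore 2-Lipschitz in the supremum norm of $X^3$.

Define $P_*$ by replacing $\omega(\operatorname{sign}\xi)$ with an independent uniform sign $\mathsf s$. This sign is a latent node that is constant in time. It enters the drifts after clipping to $[-1,1]$, which keeps them bounded and Lipschitz.

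(i) Under $P_\omega$, both drifts are functions of time and of $X^3_{[0,1/3]}$, and the noises are independent. Both independences follow.

(ii) Under $P_*$, the conditional covariance of $X^1_{2/3}$ and $X^2_1-X^2_{2/3}$ given $X^3_{[0,2/3]}$ is $\varphi^2>0$. So (2) fails.

Now let $C=\{2,3\}$. For $t\ge\frac23$ we have $X^1_t=\mathsf s\varphi+W^1_t$, and hence

$$\operatorname{Cov}(\sin X^1_t,\mu^2_t\mid\mathcal F^C_t)=\chi_2(t)\,e^{-t/2}\,\varphi\sin\varphi\;\operatorname{Var}(\mathsf s\mid\mathcal F^C_t).$$

Put

$$\ell^\pm_t=\exp\Big(\pm\varphi\int_0^t\chi_2\,dX^2-\frac{\varphi^2}2\int_0^t\chi_2^2\,ds\Big).$$

Then $\Lambda_t=(\ell^+_t+\ell^-_t)/2$, and Bayes' formula gives

$$\Lambda_t^2\operatorname{Var}(\mathsf s\mid\mathcal F^C_t)=\ell^+_t\ell^-_t=\exp\Big(-\varphi^2\int_0^t\chi_2^2\,ds\Big)\ge c' .$$

By (3), $\theta\ge c'E[\varphi\sin\varphi]\ge c'm^{-3}$.

Since $|\sin|\le1$, the strength $\rho$ is at least the time integral of the expected conditional covariance above. Jensen's inequality gives

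$$E\big[\operatorname{Var}(\mathsf s\mid\mathcal F^C_t)\mid X^3\big]\ge c'E_Q[\Lambda_t^{-1}\mid X^3]\ge c'.$$

Thus $\rho\ge c'm^{-3}$ as well.

(iii) Choose $\omega$ uniformly at random and draw $n$ paths from $P_\omega$. Their sign patterns are independent and uniform on $\{\pm1\}^m$. Two of them coincide with probability at most $n^22^{-m}$.

Conditionally on $n$ paths of $X^3$ with distinct patterns, the values of $\omega$ at these patterns are independent uniform signs. The observed sample then has the same conditional law as under $P_*$. The mixture of the laws $P_\omega^{\otimes n}$ is therefore within total variation distance $n^22^{-m}$ of $P_*^{\otimes n}$. A test of level $\alpha$ on the family rejects with probability at most $\alpha$ under the mixture, which proves the claim. ∎
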